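# Minimal Excitation for Statistical Inference of Day-to-Day Traffic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day-to-day route choices reveal how travelers learn only if travel costs vary enough. Wu, Yin, Lynch and Liu (2026) proved that the Bayes estimator of a smoothing-and-logit model is consistent when information grows linearly in time and the parameter space is compact. This paper gives the necessary and sufficient condition and removes compactness. With $z_t$ the centered cost vector on day $t$, the estimator is strongly consistent at every parameter value if and only if both $\sum_t\|z_t-z_{t-1}\|^2$ and $\sum_t\|z_t+z_{t-1}\|^2$ diverge, however slowly. Otherwise no estimator is consistent. The partial sums determine the minimax risk up to constants at every horizon, and their divergence makes credible intervals asymptotically calibrated. We extend the consistency result to costs that react to past choices. We also show that anonymized counts identify an arbitrary population distribution of behavioral parameters.

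## 1. Introduction

Day-to-day models explain traffic patterns as the result of repeated learning. In the model of Horowitz (1984), travelers average the costs of past days and choose routes by a logit rule. Stochastic versions of such models (Cantarella and Cascetta, 1995) have a likelihood, so their parameters can be inferred from data (Parry and Hazelton, 2013).

The closest work to ours is Wu et al. (2026). Their Theorem 2 shows that the posterior mean is strongly consistent under *persistent excitation*, meaning that the Kullback–Leibler (KL) divergence from wrong parameter values grows linearly with the horizon. This excludes every network whose costs converge, and every network disturbed only by increasingly rare incidents. The theorem also requires a compact parameter space, which excludes the logit-normal and log-normal priors used in their computations. They leave open the identification of heterogeneous populations, with or without anonymization.

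General statistical theory does not close these gaps. In nonlinear regression, Wu (1981) proved that divergent information is necessary for consistency, but his sufficiency result needs a finite parameter space or further conditions. Divergence suffices in linear and generalized linear models with fixed designs (Lai et al., 1979; Chen et al., 1999). The present model is not of this form, because the learning rate enters through a recursion. Under feedback, the standard results require the smallest eigenvalue of the information to dominate the logarithm of the largest (Lai and Wei, 1982; Chen et al., 1999); Lai (1994) and Skouras (2000) give sufficient conditions for nonlinear models. The martingale argument of Doob (1949) covers only almost every parameter value. Among learning models, Aubert et al. (2023) show that a constant Exp3 learning rate cannot be estimated efficiently. An and Du (2026) use a smoothing-and-logit rule, but prove consistency for independent, identically distributed samples.

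Our starting point is that the model has two natural parameters. One measures the response to a constant cost difference, and the other the response to a difference that changes sign daily. The signals carrying these responses have a bounded inner product for every bounded cost sequence. This leads to the following contributions:

- *Exact condition.* We characterize strong consistency by the divergence of two series computed from the costs alone, on the full parameter space.
- *Rates and calibration.* We determine the minimax risk at every horizon, show that the posterior mean attains it, and prove that credible intervals have the nominal limiting coverage.
- *Cost feedback.* With two routes, the same condition suffices under arbitrary feedback. With more routes, a very mild growth condition suffices, and it cannot simply be dropped.
- *Traveler heterogeneity.* We identify the population distribution from anonymized counts without parametric assumptions. Under congestion, a single anonymized record recovers all individual parameters up to relabeling.

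Section 2 states the model and the main results, Section 3 treats the extensions, and Section 4 concludes. All proofs are in Appendix A.

## 2. Model and Estimation

### 2.1. Individual Choice Model

We use the pooled model of Wu et al. (2026), with a fixed number $N\ge1$ of commuters and $M\ge2$ routes. The observed costs satisfy $|c_t(i)|\le\bar c$. In this section they are exogenous and treated as a fixed sequence. Perceived costs start from $V_1=0$ and follow
$$V_{t+1}=(1-\eta)V_t+\eta c_t.\tag{1}$$
Given the history $\mathcal F_{t-1}$, commuters choose independently, with
$$\mathbb P(X_t^n=0\mid\mathcal F_{t-1})=\rho,\qquad \mathbb P(X_t^n=i\mid\mathcal F_{t-1})=(1-\rho)\frac{e^{-\theta V_t(i)}}{\sum_{m=1}^Me^{-\theta V_t(m)}}.\tag{2}$$
Option $0$ means not traveling. We write $O_t(i)$ for the number of commuters choosing option $i$. The parameter $\phi=(\eta,\theta,\rho)$ ranges over $\Theta=(0,1)\times(0,\infty)\times(0,1)$, and its true value is $\phi_0$.

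### 2.2. Estimator

The estimator $\hat\phi_T=(\hat\eta_T,\hat\theta_T,\hat\rho_T)$ is the posterior mean after $T$ days. The next assumption is in force for all results on the pooled model.

**Assumption 1 (Prior).** The prior density has the form $p(\eta,\theta)p(\rho)$ and is positive and continuous on a nonempty open set $U\subset\Theta$. For every $k\ge0$, the function $(\theta+1/\theta+1/\eta)^kp(\eta,\theta)$ is bounded.

This covers independent continuous priors on a compact box. It also covers logit-normal priors for $\eta,\rho$ with a log-normal prior for $\theta$, in which case $U=\Theta$.

### 2.3. Theoretical results

#### 2.3.1. Consistency

Only relative costs affect choices. Put $z_t(i)=c_t(i)-M^{-1}\sum_mc_t(m)$, and $z_t=0$ for $t\le0$.

**Definition 1 (Cumulative excitation).**
$$S_T^\pm=1+\sum_{t=1}^{T-1}\|z_t\pm z_{t-1}\|^2,\qquad \underline S_T=\min(S_T^+,S_T^-).$$

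**Assumption 2 (Minimal excitation).** $S_\infty^+=S_\infty^-=\infty$.

Constant relative costs reveal only $\theta$ in the long run. Relative costs that flip sign daily reveal only $\theta\eta/(2-\eta)$. Assumption 2 asks for an infinite total squared departure from each of these patterns.

**Theorem 1.** *The following are equivalent:*

1. *Assumption 2 holds.*
2. *For every $\phi_0\in U$, $\hat\phi_T\to\phi_0$ almost surely.*
3. *Some estimator of $\eta$ is consistent in probability at every $\phi_0\in U$.*

*In that case, for every $\phi_0\in U$ and $\epsilon>0$, almost surely*
$$|\hat\theta_T-\theta_0|=O\big((S_T^+)^{-1/2+\epsilon}\big),\qquad|\hat\eta_T-\eta_0|=O\big(\underline S_T^{-1/2+\epsilon}\big).\tag{3}$$

No relation between the growth rates of the two sums is needed. For comparison, let $p_t(\phi)$ be the distribution (2). Persistent excitation requires, on a compact box with $\phi_0$ in its interior, that
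$$\liminf_{T\to\infty}\inf_{\|\phi-\phi_0\|\ge\epsilon}\frac1T\sum_{t\le T}\mathrm{KL}\big(p_t(\phi_0)\,\|\,p_t(\phi)\big)>0\quad\text{for all }\epsilon>0.$$

**Proposition 1.** *Persistent excitation holds if and only if $\liminf_T\underline S_T/T>0$.*

For example, take two routes with cost difference $1+(-1)^tt^{-\alpha}$, where $\alpha>0$. Persistent excitation always fails, yet the estimator is consistent exactly when $\alpha\le1/2$. It is also consistent if a constant nonzero difference is interrupted infinitely often by one-day incidents of a fixed size, however rare they become.

#### 2.3.2. Rates and calibration

The same sums measure the difficulty of estimation at finite horizons, whether or not they diverge.

**Theorem 2.** *Let $\mathcal K\subset U$ be a closed ball of positive radius. There are constants $\kappa,C>0$, depending only on $\mathcal K,N,M,\bar c$ and the prior, such that for every cost sequence and every $T\ge1$,*
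$$\frac\kappa{\underline S_T}\le\inf_{\tilde\eta}\sup_{\phi\in\mathcal K}\mathbb E_\phi(\tilde\eta-\eta)^2\le\sup_{\phi\in\mathcal K}\mathbb E_\phi(\hat\eta_T-\eta)^2\le\frac C{\underline S_T}.$$
*The infimum is over all estimators based on $T$ days. The same bounds hold for $\theta$ with $S_T^+$ in place of $\underline S_T$.*

Wu et al. (2026) examined the coverage of credible intervals by simulation. Minimal excitation is enough to guarantee it in the limit.

**Theorem 3.** *Let Assumption 2 hold, $\phi_0\in U$, and $\vartheta\in\{\eta,\theta\}$. Let $v_T^2$ be the corresponding diagonal entry of the inverse Fisher information at $\phi_0$. Then $(\hat\vartheta_T-\vartheta_0)/v_T$ converges in distribution to $\mathcal N(0,1)$. The posterior law of $(\vartheta-\hat\vartheta_T)/v_T$ converges weakly to $\mathcal N(0,1)$ in probability. Hence equal-tailed and shortest credible intervals of level $\alpha\in(0,1)$ have coverage tending to $\alpha$.*

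### 2.4. Unknown initial values

For compactly supported priors, the initial perceptions need not be known, or even specified correctly.

**Proposition 2.** *Suppose the prior has compact support in $\Theta$. Let the true $V_1$ be any fixed vector, and let the analyst give $V_1$ an independent prior with bounded support, possibly a point mass. Then Theorems 1 and 2 remain valid, with constants that also depend on $V_1$ and this support.*

## 3. Model Extensions

### 3.1. Cost Feedback

Costs may react to choices through congestion or tolls. We now let $c_t$ be drawn from any rule that depends on $(X_{1:t},c_{1:t-1})$, respects the bound $\bar c$, and is the same for all $\phi$. The likelihood is unchanged, but $S_T^\pm$ are random. Let $\mathcal E=\{S_\infty^+=S_\infty^-=\infty\}$.

**Theorem 4.** *Let $\phi_0\in U$.*

1. *If $\mathbb P_{\phi_0}(\mathcal E)<1$, no estimator of $\eta$ is consistent in probability throughout $U$.*
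2. *If $M=2$, then $\hat\phi_T\to\phi_0$ and (3) holds almost surely on $\mathcal E$.*
3. *If $M\ge3$, the same holds on the part of $\mathcal E$ where $\log S_T^-=O((S_T^+)^k)$ for some $k$.*

The last condition holds if eventually $S_T^+\ge(\log T)^\epsilon$ for some $\epsilon>0$. It allows $S_T^-$ to diverge arbitrarily slowly, and fails only when relative costs are extremely close to alternating. Some condition of this kind is needed.

**Proposition 3.** *Let $M=3$ and $\phi_0\in\Theta$. There are a prior satisfying Assumption 1 with $\phi_0\in U$, and a bounded feedback rule, such that $\mathbb P_{\phi_0}$-almost surely $\mathcal E$ occurs and $\hat\theta_T\not\to\theta_0$.*

Ordinary congestion supplies its own excitation.

**Assumption 3 (Congestion).** The cost $c_t$ is a fixed function of $O_t$, and the corresponding centered function is not constant.

**Proposition 4.** *Under Assumption 3, $\liminf_T\underline S_T/T>0$ almost surely. Hence, for $\phi_0\in U$, the estimator is strongly consistent and both errors in (3) are $O(T^{-1/2+\epsilon})$.*

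### 3.2. User Heterogeneity and Anonymized Observations

Now commuter $n$ follows (1)–(2) with an individual parameter $\phi^n$, and only the counts $O_t$ are recorded. In the hierarchical model, the $\phi^n$ are independent draws from a distribution $G$ on $\Theta$. The family of Wu et al. (2026) takes $\operatorname{logit}\eta^n$, $\log\theta^n$ and $\operatorname{logit}\rho^n$ to be independent normals, with means and standard deviations $H\in(\mathbb R\times(0,\infty))^3$. Aggregate data have also been studied for Markov chains (Bernstein and Sheldon, 2016) and for behavioral types in stochastic choice (Kops et al., 2026).

**Theorem 5.** *Let the costs be exogenous.*

1. *For every $T$, the law of $O_{1:T}$ determines the law of $X_{1:T}$.*
2. *Under Assumption 2, the law of $(O_t)_{t\ge1}$ determines $G$ among all distributions on $\Theta$.*
3. *Under Assumption 2, every compact box of hyperparameters has a finite $T$ such that the law of $O_{1:T}$ determines $H$ within that box.*

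Anonymization therefore causes no loss of identifiability, although it may reduce precision. Theorem 5 concerns the law of the data, and one group of $N$ commuters contains only $N$ draws from $G$. Under congestion, those draws can be recovered from a single record.

**Theorem 6.** *Let Assumption 3 hold and let $\Theta_0\subset\Theta$ be a compact box. Use the exact likelihood of the counts, with a prior on $\Theta_0^N$ that charges every neighborhood of $(\phi_0^1,\dots,\phi_0^N)$. Let $D$ be the distance from $(\phi^1,\dots,\phi^N)$ to the nearest permutation of the true vector. For every $\epsilon>0$, the posterior probability of $\{D\ge\epsilon\}$ tends to zero exponentially fast, almost surely.*

## 4. Conclusion

For exogenous costs, two sums decide whether day-to-day learning can be inferred and how accurately. Both can be computed before any model is fitted. They also guide experimental design: a toll that changes once contributes only bounded information about the response to changing costs, whereas a toll that keeps changing by a fixed amount contributes unbounded information.

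Some questions remain. We have not found the weakest growth condition under feedback with three or more routes. The horizon in Theorem 5 is not explicit, and Theorem 6 does not cover the multinomial approximation to the count likelihood.

## Appendix A. Proof of Main Results

The letters $C$ and $\kappa$ denote positive constants that may change from line to line and never depend on $T$. Probabilities are under $\phi_0$ unless indicated. Lemmas 1–4 allow feedback, with $\mathcal F_t$ generated by $(X_{1:t},c_{1:t})$.

### Proof for Theorem 1.

The likelihood and the prior both factor into a term in $\rho$ and a term in $(\eta,\theta)$. The posterior of $\rho$ is that of $NT$ independent Bernoulli trials, with a prior charging every neighborhood of $\rho_0$. Hence $\hat\rho_T\to\rho_0$ almost surely, and it remains to treat $(\eta,\theta)$.

**Coordinates.** Put
$$\psi_+=\frac1\theta,\qquad\psi_-=\frac{2-\eta}{\theta\eta},\qquad R(\psi)=\max(\psi_+,\psi_-,1/\psi_+,1/\psi_-).$$
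Then $\eta=2\psi_+/(\psi_++\psi_-)$. All sequences below vanish for $t\le0$. Let $B$ be the lag operator and $\|f\|_T^2=\sum_{t\le T}\|f_t\|^2$. Let $u_t(\psi)$ be $\theta$ times the centered version of $V_t$. Equation (1) becomes
$$A_\psi u=2Bz,\qquad A_\psi=\psi_+(1+B)+\psi_-(1-B).$$
Thus $u(\psi)=2F_\psi Bz$, where
$$F_\psi=A_\psi^{-1}=\frac1{\psi_++\psi_-}\sum_{k\ge0}\lambda^kB^k,\qquad\lambda=\frac{\psi_--\psi_+}{\psi_-+\psi_+}.$$
This defines the model for all $\psi\in(0,\infty)^2$. Extend the prior density $\pi$ of $\psi$ by zero. The Jacobian is at most $R^3$, so Assumption 1 gives
$$\pi\le C_kR^{-k}\ \text{ for every }k\ge0,\qquad\pi\ge\kappa\ \text{ near }\psi_0.\tag{4}$$

The absolute coefficients of $A_\psi$ sum to $2\max_\sigma\psi_\sigma\le2R$. Those of $F_\psi$ sum to $1/(2\min_\sigma\psi_\sigma)\le R/2$. These sums bound the operator norms for both $\|\cdot\|_T$ and the supremum norm. We also use the submultiplicative norm $\|\sum\omega_kB^k\|_*=\sum(1+k)^2|\omega_k|$. Since $1-|\lambda|\ge R^{-2}$, we have $\|F_\psi\|_*\le R^5$.

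For a sign $\sigma$, let $d_t^\sigma=z_{t-1}+\sigma z_{t-2}$. This sequence is predictable, and $S_T^\sigma=1+\|d^\sigma\|_T^2$. Because $A_\psi$ is linear in $\psi$,
$$u(\psi)-u(\psi')=-2F_\psi F_{\psi'}(h_+d^++h_-d^-),\qquad h=\psi-\psi'.\tag{5}$$
Write $|h|_T^2=h_+^2S_T^++h_-^2S_T^-$.

**Lemma 1.** *With $R=R(\psi)$ and $R'=R(\psi')$,*
$$\frac{|h|_T^2-C\|h\|^2}{4(RR')^2}\le\|u(\psi)-u(\psi')\|_T^2\le(RR')^2|h|_T^2.$$

*Proof.* The inner product telescopes: $\sum_{t\le T}\langle d_t^+,d_t^-\rangle=\|z_{T-1}\|^2\le C$. So $\|h_+d^++h_-d^-\|_T^2$ lies between $|h|_T^2-C\|h\|^2$ and $2|h|_T^2$. Apply (5) and the operator bounds. ∎

**Likelihood.** Let $\Psi(u)=\log\sum_ie^{-u(i)}$, so that $q(u)=-\nabla\Psi(u)$ is the logit distribution. All derivatives of $\Psi$ of positive order are bounded. From now on, put
$$h=\psi-\psi_0,\qquad u^0=u(\psi_0),\qquad e=u(\psi)-u^0,\qquad\Sigma_t=\nabla^2\Psi(u_t^0).$$
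Let $N_t=N-O_t(0)$ and $\bar N=N(1-\rho_0)$. The vectors $\xi_t=(O_t(i))_{i=1}^M-N_tq(u_t^0)$ are bounded martingale differences. The likelihood ratio against $\psi_0$ is $L_T=e^{\ell_T}$, where
$$\ell_T(\psi)=-\sum_{t\le T}\langle\xi_t,e_t\rangle-\sum_{t\le T}N_tK_t(e_t),\tag{6}$$
$$K_t(a)=\Psi(u_t^0+a)-\Psi(u_t^0)-\langle\nabla\Psi(u_t^0),a\rangle\ge0.$$

We have $\mathrm{KL}(q(u)\|q(u'))\le\|u-u'\|^2/2$. The chain rule and Lemma 1 therefore give, for any stopping time $\tau$,
$$\mathrm{KL}\big(\mathbb P_\psi|_{\mathcal F_{T\wedge\tau}}\,\big\|\,\mathbb P_{\psi'}|_{\mathcal F_{T\wedge\tau}}\big)\le N(RR')^2\,\mathbb E_\psi|\psi-\psi'|_{T\wedge\tau}^2.\tag{7}$$

Write $\Pi_T[\cdot]$ for posterior expectation and $W_\sigma=\max(R,|h_\sigma|\sqrt{S_T^\sigma})$. The next lemma follows the discretization method of Ibragimov and Has'minskii (1981, Chapter I), in the polynomial form associated with Yoshida (2011). Maximal inequalities make it uniform over blocks of days.

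**Lemma 2.** *Let the coordinates in a nonempty set $\mathcal I\subset\{+,-\}$ be unknown, with a prior satisfying (4), and fix any other coordinate at its true value. Put $W=\max_{\sigma\in\mathcal I}W_\sigma$. For $j\in\{0,1,\dots\}^{\mathcal I}$, let*
$$\mathcal C_j=\{T:2^{j_\sigma}\le S_T^\sigma<2^{j_\sigma+1}\text{ for all }\sigma\in\mathcal I\}.$$
*Then $\mathbb E\sup_{T\in\mathcal C_j}\Pi_T[W^r]\le C_r$ for every $r\ge1$, where an empty supremum is zero. The constant is uniform in $j$, in the cost rule, and in $\phi_0$ on compact subsets of $U$.*

*Proof.* Put $\|h\|_{(j)}=\max_{\sigma\in\mathcal I}2^{j_\sigma/2}|h_\sigma|$ and $v=\prod_{\sigma\in\mathcal I}2^{-j_\sigma/2}$. Up to a factor $\sqrt2$, we may replace $W$ by $\max(R,\|h\|_{(j)})$.

Let $\tau\le\infty$ be the last $T$ with $S_T^\sigma<2^{j_\sigma+1}$ for all $\sigma\in\mathcal I$. It is a stopping time because $S_T^\sigma$ is predictable. By (7) and Pinsker's inequality,
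$$\mathbb E|L_{T\wedge\tau}(\psi)-L_{T\wedge\tau}(\psi')|\le CRR'\|\psi-\psi'\|_{(j)}.\tag{8}$$
The absolute difference in (8) is a submartingale, and so is any mixture of such differences.

Fix $l\ge1$ and let $w$ be large. The shell $Q=\{w\le W<2w\}$ has volume at most $Cw^2v$. Split it into $Q'=Q\cap\{R>w^{1/8}\}$ and $Q''=Q\setminus Q'$.

*The set $Q'$.* By (4), $\pi(Q')\le C_lw^{-6l}v$. The nonnegative martingale $\int_{Q'}L_T\pi$ therefore stays below $w^{-3l}v$ forever, except with probability $C_lw^{-3l}$.

*The set $Q''$.* The map $q$ is a diffeomorphism from the zero-sum vectors onto the open simplex, and $u_t^0$ stays in a compact set. Also $\|e_t\|\le CR$. Hence
$$\|q(u_t^0+e_t)-q(u_t^0)\|^2\ge\kappa\min(1,\|e_t\|^2)\ge\kappa\|e_t\|^2/R^2.$$
The conditional Hellinger affinity of day $t$ is thus at most $\exp(-\kappa\|e_t\|^2/R^2)$. It follows that $L_T^{1/2}\exp(\kappa\|e\|_T^2/R^2)$ is a supermartingale.

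For $\psi\in Q''$ and $T\in\mathcal C_j$, Lemma 1 bounds its exponent below by $\kappa w^{-1/2}(w^2-Cw^{1/4})\ge w$. The maximal inequality gives
$$\mathbb P\Big(\sup_{T\in\mathcal C_j}L_T(\psi)>e^{-w}\Big)\le e^{-w/2}.\tag{9}$$

Partition $Q''$ into at most $w^{C_l}$ sets of $\|\cdot\|_{(j)}$-diameter at most $w^{-6l-3}$. Let $[\psi]$ be a fixed representative of the set containing $\psi$. By (8),
$$\mathbb E\int_{Q''}|L_{T\wedge\tau}(\psi)-L_{T\wedge\tau}([\psi])|\,\pi(\psi)\,d\psi\le Cw^{-6l}v.$$
Apply Doob's inequality to this integral and (9) to each representative. Except with probability $C_lw^{-3l}$, we get $\int_{Q''}L_T\pi\le2w^{-3l}v$ throughout $\mathcal C_j$.

*The denominator.* The set $Q_0=\{\|h\|_{(j)}\le w^{-l}\}$ has prior mass at least $\kappa w^{-2l}v$. By (8) with $\psi'=\psi_0$ and Doob's inequality, $\int_{Q_0}|L_T-1|\pi\le\pi(Q_0)/2$ for all $T\le\tau$, except with probability $Cw^{-l}$. On that event, $\int L_T\pi\ge\kappa w^{-2l}v$.

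The three bounds give $\mathbb E\sup_{T\in\mathcal C_j}\Pi_T(Q)\le C_lw^{-l}$. Take $l=r+1$ and sum over dyadic $w$. ∎

Summing over $j$ gives the following consequence. Suppose $\Lambda_T>0$ and $1/\Lambda_T\le a_j$ on $\mathcal C_j$, where the $a_j$ are deterministic and summable. Then
$$\Pi_T[W^r]=O(\Lambda_T)\quad\text{almost surely, for every }r.\tag{10}$$

This is not yet enough when one sum grows much faster than the other. For that case, we show that the likelihood nearly factorizes.

Fix a sign $\sigma$. Put $\varsigma=-\sigma$, $s=S_T^\sigma$ and $S=S_T^\varsigma$, and use the coordinates $(x,y)=(h_\varsigma,h_\sigma)$. Choose $\delta>0$ so that the square $|x|,|y|\le\delta$ lies in the open quadrant and $\pi\ge\kappa$ on it. In Lemmas 3 and 4, constants may depend on the sample path.

**Lemma 3.** *Suppose the costs are exogenous, or $\sigma=-$, or $M=2$. Then there are variables $0<\Lambda_T\le s^3S$ satisfying (10) such that, almost surely,*
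$$|\ell_T(x,y)-\ell_T(x,0)-\ell_T(0,y)|\le Cw^{27}\Lambda_T^{-1/2}\tag{11}$$
*for all $T,w,x,y$ with $w\ge s$, $R(x,y)\le w$ and $|x|\le\min(\delta,w/\sqrt S)$.*

*Proof.* **Step 1: a martingale bound.** For bounded martingale differences $\zeta_t$, almost surely
$$\Big|\sum_{t\le T}\langle\zeta_t,d_{t-k}^\sigma\rangle\Big|\le C(1+k)s\qquad\text{for all }T\ge1,\ k\ge0.\tag{12}$$
Indeed, by Doob's inequality, the supremum of the squared left side over $\{T:2^i\le s<2^{i+1}\}$ has mean at most $C2^i$. Divide by $(1+k)^24^i$ and sum over $i$ and $k$.

**Step 2: the mixed difference.** Write $F_{xy}$ for the filter at $(x,y)$, and put
$$f=u(x,0)-u^0,\quad g=u(0,y)-u^0,\quad m=u(x,y)-u^0-f-g,\quad\dot u=-2F_{00}^2d^\varsigma.$$
By (5),
$$f=-2xF_{x0}F_{00}d^\varsigma,\qquad g=-2yF_{0y}F_{00}d^\sigma,\qquad m=-2y(F_{xy}F_{x0}-F_{0y}F_{00})d^\sigma.$$
We have $|y|\le Cw$ and $F_{xy}-F_{0y}=-x(1+\varsigma B)F_{xy}F_{0y}$. So the filters taking $d^\sigma$ to $g$ and to $m$ have $\|\cdot\|_*$-norms at most $Cw^6$ and $C|x|w^{11}$. Consequently,
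$$\|g\|_T\le Cw^7,\qquad\|m\|_T\le C|x|w^{12},\qquad\|f\|_T\le Cw,$$
$$\sup_t\|f_t\|\le C|x|,\qquad\|f-x\dot u\|_T\le C|x|w.$$

By (6), the mixed difference in (11) equals
$$-\sum_{t\le T}\langle\xi_t,m_t\rangle-\sum_{t\le T}N_t\big[K_t(f_t+g_t+m_t)-K_t(f_t)-K_t(g_t)\big].$$
The first sum is $O(|x|w^{12})$ by (12). Removing $m_t$ changes the bracket by at most $C\|m_t\|(\|f_t\|+\|g_t\|+\|m_t\|)$. What remains is
$$\int_0^1\!\!\int_0^1\langle f_t,\nabla^2\Psi(u_t^0+af_t+bg_t)g_t\rangle\,da\,db=\langle\Sigma_tf_t,g_t\rangle+O\big(\|f_t\|\|g_t\|(\|f_t\|+\|g_t\|)\big).$$
Replace $f$ by $x\dot u$ in the main term, expand $g$ in lags of $d^\sigma$, and apply Cauchy–Schwarz to the errors. The left side of (11) is then at most $C|x|w^{24}(1+\Gamma_T)$, where
$$\Gamma_T=\sup_{k\ge0}(1+k)^{-2}\Big|\sum_{t\le T}N_t\langle\Sigma_t\dot u_t,d_{t-k}^\sigma\rangle\Big|.$$
It now suffices to find $\bar\Gamma_T\ge1$ with $\Gamma_T\le C\bar\Gamma_T$ such that $\Lambda_T=s^3S/\bar\Gamma_T^2$ satisfies (10). The preceding bound is then at most $Cw^{25}s^{3/2}\Lambda_T^{-1/2}$, which gives (11).

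**Step 3: exogenous costs.** Put $\beta_t=\sum_k(1+k)^{-2}\|d_{t-k}^\sigma\|$ and $\bar\Gamma_T=1+\sum_{t\le T}\|\dot u_t\|\beta_t$. These quantities are deterministic. They satisfy $\Gamma_T\le C\bar\Gamma_T$, $\|\beta\|_T^2\le Cs$ and $\|\dot u\|_T^2\le CS$.

Let $\mathcal C_{ij}$ be the block on which $2^i\le s<2^{i+1}$ and $2^j\le S<2^{j+1}$. Fix $i$. Let $b_l^2$ be the sum of $\beta_t^2$ over days with $S_t^\sigma<2^{i+1}$ and $2^l\le S_t^\varsigma<2^{l+1}$. Then $\sum_lb_l^2\le C2^i$. Cauchy–Schwarz on each of these sets of days gives
$$\sup_{T\in\mathcal C_{ij}}\frac{\bar\Gamma_T}{\sqrt S}\le2^{-j/2}+C\sum_{l\le j}2^{(l-j)/2}b_l.$$
By Young's convolution inequality, the squares of the right side sum over $j$ to at most $C2^i$. Hence $\sum_{i,j}\sup_{\mathcal C_{ij}}1/\Lambda_T\le C\sum_i4^{-i}<\infty$, and (10) applies.

**Step 4: $\sigma=-$ or $M=2$.** We show that $\bar\Gamma_T=s$ works. Then $\Lambda_T=sS$, which satisfies (10). By (12) with $\zeta_t=(N_t-\bar N)\Sigma_t\dot u_t$, it is enough to prove
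$$\Big|\sum_{t\le T}\langle\Sigma_t\dot u_t,d_{t-k}^\sigma\rangle\Big|\le C(1+k)s.\tag{13}$$

Since $(1-\varsigma B)Bz=d^\sigma$, we have $\|(B^l-\varsigma^l)Bz\|_T\le l\sqrt s$. So a filter acts on $Bz$ as multiplication by its value at $B=\varsigma$, with an error of at most $\sqrt s$ times its $\|\cdot\|_*$-norm.

Put $\mu=1/\psi_{0,\varsigma}$. The filters taking $Bz$ to $u^0$ and to $\dot u$ have values $\mu$ and $-\mu^2$ at $B=\varsigma$. With $\tilde u_t=\mu\varsigma^{k+1}z_{t-k-2}$, this yields
$$\|u^0-\tilde u\|_T+\|\dot u+\mu\tilde u\|_T\le C(1+k)\sqrt s.$$
Let $\Phi(u)=\langle u,\nabla\Psi(u)\rangle-\Psi(u)$, so that $\nabla\Phi(u)=\nabla^2\Psi(u)u$. The sequences $u^0,\dot u,\tilde u$ are uniformly bounded. By Cauchy–Schwarz, the sum in (13) therefore equals
$$-\sum_{t\le T}\langle\nabla\Phi(\tilde u_t),\mu d_{t-k}^\sigma\rangle+O((1+k)s).$$
Now $\mu d_{t-k}^\sigma=\varsigma^k(\varsigma\tilde u_{t+1}-\tilde u_t)$. By Taylor's formula, each inner product equals
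$$\varsigma^k\big[\Phi(\varsigma\tilde u_{t+1})-\Phi(\tilde u_t)\big]+O(\|d_{t-k}^\sigma\|^2).$$
In both cases considered, $\Phi(\varsigma u)=\Phi(u)$ for zero-sum $u$. For $\sigma=-$ this is trivial, and for $M=2$ negation only swaps the two routes. The brackets telescope to a bounded quantity, which proves (13). ∎

**Lemma 4.** *Under the hypothesis of Lemma 3, almost surely on $\{S_\infty^\sigma=\infty\}$,*
$$\Pi_T[W_\sigma^r]=O(s^\epsilon)\qquad\text{for all }r\ge1,\ \epsilon>0.\tag{14}$$

*Proof.* By Jensen's inequality, it suffices to prove the bound $O(s^{56})$ for every $r$. Put $w=\Lambda_T^{1/56}$. On days with $w\le s$, the bound follows from (10).

Consider the days with $w>s$ and $T$ large. On these days $w\to\infty$ and $S\ge w^{53}$, so $w/\sqrt S\le\delta$. Let $\Omega=\{R\le w,\ |x|\le w/\sqrt S\}$. Outside $\Omega$ we have $W>w$, so
$$\Pi_T[W_\sigma^r\mathbf 1_{\Omega^c}]\le w^{-56}\Pi_T[W^{r+56}]=O(1).$$
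On $\Omega$, the bound (11) is $C/w$. Hence $L_T(x,y)$ is within a factor $2$ of $L_T(x,0)L_T(0,y)$.

For $|x|\le\delta$ we have $R(x,y)\asymp R(0,y)$. With suitable constants, (4) then gives $\pi(x,y)\le\bar\pi(y):=\inf_{k\in\mathbb N}C_kR(0,y)^{-k}$. After normalization, $\bar\pi$ is a one-dimensional prior satisfying (4). Let $\bar\Pi_T$ be its posterior under the likelihood $L_T(0,y)$.

Bound the numerator of $\Pi_T[W_\sigma^r\mathbf 1_\Omega]$ using $\bar\pi$. Restrict the denominator to the rectangle $|x|\le w/\sqrt S$, $|y|\le\delta$, which lies in $\Omega$ and on which $\pi\ge\kappa\bar\pi$. The integral of $L_T(x,0)$ over $|x|\le w/\sqrt S$ cancels, leaving
$$\Pi_T[W_\sigma^r\mathbf 1_\Omega]\le C\,\frac{\bar\Pi_T[W_\sigma^r]}{\bar\Pi_T(|y|\le\delta)}.$$
Apply (10) with $\mathcal I=\{\sigma\}$ and with $s$ in place of $\Lambda_T$. The numerator is $O(s)$. The denominator tends to one, by Markov's inequality and the case $r=4$. ∎

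**Sufficiency.** We have $|\theta-\theta_0|\le CR|h_+|$. Since $\eta$ is bounded, and smooth near $\psi_0$, also $|\eta-\eta_0|\le C\|h\|$. Hence
$$|\hat\theta_T-\theta_0|\le C\frac{\Pi_T[W_+^2]}{\sqrt{S_T^+}},\qquad|\hat\eta_T-\eta_0|\le C\sum_\sigma\frac{\Pi_T[W_\sigma]}{\sqrt{S_T^\sigma}}.\tag{15}$$
Lemma 4 for both signs shows that statement 1 implies (3) and statement 2. Statement 2 clearly implies statement 3.

**Necessity.** This is a two-point argument in the spirit of Wu (1981), and we give it under feedback. Suppose $\mathbb P(S_\infty^\sigma<b)>0$ for some $\sigma$ and some finite $b$. Let $\tau\le\infty$ be the last $T$ with $S_T^\sigma<b$.

Obtain $\phi'\in U$ from $\phi_0$ by slightly changing $\psi_\sigma$ alone. Then $\eta'\ne\eta_0$. By (7), the KL divergence of $\mathbb P_{\phi_0}$ from $\mathbb P_{\phi'}$ on $\mathcal F_{T\wedge\tau}$ is bounded in $T$.

Suppose $\tilde\eta_T$ were consistent at both points. The events
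$$\{\tau\ge T,\ |\tilde\eta_T-\eta_0|<|\tilde\eta_T-\eta'|\}\in\mathcal F_{T\wedge\tau}$$
would eventually have $\mathbb P_{\phi_0}$-probability bounded away from zero, while their $\mathbb P_{\phi'}$-probability would tend to zero. The divergence would then tend to infinity, a contradiction. So statement 3 implies statement 1. □

### Proof for Proposition 1.

The daily divergence is the Bernoulli divergence for $\rho$ plus $(1-\rho_0)K_t(e_t)$. On a compact box it is of exact order $(\rho-\rho_0)^2+\|e_t\|^2$. By Lemma 1, its sum over $T$ days is of order
$$T(\rho-\rho_0)^2+h_+^2S_T^++h_-^2S_T^-,$$
up to an additive $O(1)$. This proves sufficiency. Varying one coordinate of $\psi$ at a time proves necessity. □

### Proof for Theorem 2.

For exogenous costs, each $T$ lies in a deterministic block. Lemma 2 thus gives $\mathbb E\Pi_T[W^4]\le C$, and the upper bounds follow from (15) and Jensen's inequality.

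For the lower bounds, let $\phi_0$ be the center of $\mathcal K$ and increase $\psi_\sigma$ by $a/\sqrt{S_T^\sigma}$. For a small fixed $a>0$, the new point lies in $\mathcal K$. By (7) and Pinsker's inequality, the two laws are within total variation $1/2$. The two values of $\eta$ differ by at least $\kappa/\sqrt{S_T^\sigma}$, and so do the two values of $\theta$ when $\sigma=+$.

Under one of the two laws, any estimator misses by at least half this difference with probability at least $1/4$. For $\eta$, choose the sign with the smaller sum. □

### Proof for Theorem 3.

Let $Jh=-2F_{\psi_0}^2(h_+d^++h_-d^-)$ be the linearization of $e$. The days are independent and $\operatorname{Cov}\xi_t=\bar N\Sigma_t$. The Fisher information for $\psi$ is therefore $I_T=\bar N\sum_{t\le T}J_t^\top\Sigma_tJ_t$.

The matrices $\Sigma_t$ are uniformly positive definite on zero-sum vectors. The proof of Lemma 1 then gives $h^\top I_Th\asymp|h|_T^2$ for large $T$. The vector $Z_T=-I_T^{-1/2}\sum_{t\le T}J_t^\top\xi_t$ has identity covariance and summands of size $O(\underline S_T^{-1/2})$. By Lindeberg's theorem, it is asymptotically standard normal.

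Put $x=I_T^{1/2}h\in\mathbb R^2$ and restrict $x$ to a fixed ball. Then $|h|_T\le C$ and $\|h\|\to0$. By (5), $\|e\|_T\le C$ and $\|e-Jh\|_T+\sup_t\|e_t\|\le C\|h\|$. By (6), the difference $\ell_T-\langle x,Z_T\rangle+\|x\|^2/2$ equals
$$-\sum\langle\xi_t,e_t-J_th\rangle-\sum(N_t-\bar N)K_t(e_t)-\bar N\sum\big[K_t(e_t)-\tfrac12\langle J_th,\Sigma_tJ_th\rangle\big].$$
Each of these sums is $O(\|h\|)$ in $L^2$.

Since $K_t\ge0$, Hoeffding's lemma bounds the second moments of both $L_T$ and $\exp(\langle x,Z_T\rangle-\|x\|^2/2)$ on the ball. Their difference therefore tends to zero in $L^1$, uniformly there.

The prior is continuous at $\psi_0$, and Lemma 2 gives $\mathbb E\Pi_T[\|x\|^2]\le C$. Integrate over the ball and then let its radius grow. The posterior of $x$ approaches $\mathcal N(Z_T,\mathrm{Id})$ in total variation, and $\Pi_T[x]-Z_T\to0$, both in probability.

Finally, $v_T^2=\nabla\vartheta^\top I_T^{-1}\nabla\vartheta$, with the gradient taken in $\psi$. This is of order $1/S_T^+$ for $\theta$ and $1/\underline S_T$ for $\eta$. The respective errors of linearization are at most $CRh_+^2$ and $C\|h\|^2$. Hence, for deterministic unit vectors $a_T$,
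$$(\vartheta-\vartheta_0)/v_T=\langle a_T,x\rangle+O\big(W^3\underline S_T^{-1/2}\big).$$
Lemma 2 shows that the posterior mean of the absolute error tends to zero in probability, which proves both limits. The endpoints of either interval are then $\hat\vartheta_T\pm v_T(b_\alpha+o_P(1))$, where $b_\alpha$ is the standard normal $(1+\alpha)/2$-quantile. The coverage statement follows. □

### Proof for Proposition 2.

On the support of the prior, a bounded change in $V_1$ changes $u_t$ by at most $C(1-\eta_{\min})^{t-1}$. It therefore changes the log-likelihood by at most $C$, uniformly in $T$ and the data.

Both the law of the data and the marginal posterior of $\psi$ thus have densities between $1/C$ and $C$ relative to their versions with $V_1=0$. The posterior of $\rho$ is unchanged. These facts preserve null events, convergence in probability, the risk lower bounds, and the posterior moment bounds used in (15). □

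### Proof for Theorem 4.

Part 1 is the necessity argument for Theorem 1. Part 2 follows from Lemma 4 for both signs and (15).

For part 3, Lemma 4 gives (14) for $\sigma=-$. For $\sigma=+$, apply (10) with $\Lambda_T=S_T^+(1+\log S_T^-)^2$. On the stated event, $\Pi_T[W^r]=O((S_T^+)^{2k+1})$ for every $r$. Jensen's inequality gives (14), and (15) finishes the proof. □

### Proof for Proposition 3.

Put $\gamma=1/\psi_-$. Give $(\theta,\gamma)$ the uniform prior on a small rectangle centered at $(\theta_0,\gamma_0)$, and give $\rho$ a uniform prior. Let $\mathbf v=(2,-1,-1)$ and $\chi(a)=\Psi(a\mathbf v)$. Then
$$\chi''(a)=\frac{18}{e^{-3a}+4+4e^{3a}},\qquad\text{so}\qquad\chi''(\gamma_0)\ne\chi''(-\gamma_0).$$

We build the costs in stages. Condition on the history through day $t_0$, the end of the previous stage, and choose $b>0$ and $\nu_0>t_0$. Use $z_t=(-1)^{t+1}\mathbf v$ until the first day $\nu\ge\nu_0$ on which
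$$-\nu^{-1/2}\sum_{t\le\nu}(-1)^t\langle\xi_t,\mathbf v\rangle\in[b,b+1].$$
This day is almost surely finite. Indeed, by the martingale law of the iterated logarithm, the normalized sum is unbounded in both directions, while its increments tend to zero. For $\nu\le t\le2\nu$, use $z_t=((-1)^{t+1}+\nu^{-1/2})\mathbf v$, and then end the stage. Each stage adds at least $4\|\mathbf v\|^2$ to both sums, so $\mathcal E$ occurs.

Uniformly on the rectangle and for $t\le2\nu$,
$$u_t=\big[\gamma(-1)^t+\theta\nu^{-1/2}\mathbf 1_{t>\nu}\big]\mathbf v+r_t,\qquad\sum_{t\le2\nu}\|r_t\|\le C(t_0),$$
because transients decay geometrically. Dropping $r_t$ changes the log-likelihood by at most $C(t_0)$. It leaves a concave function of $x=\sqrt\nu(\gamma-\gamma_0)$ and $y=\theta-\theta_0$.

Let $\nu_0\to\infty$. By Taylor's formula and the strong law for $N_t$, this function equals, up to an additive constant and locally uniformly,
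$$(b+Y_1)x+Y_2y-\tfrac12(I_{11}x^2+2I_{12}xy+I_{22}y^2)+o_P(1).$$
Here
$$I_{11}=2I_{22}=\bar N[\chi''(\gamma_0)+\chi''(-\gamma_0)],\qquad I_{12}=\tfrac12\bar N[\chi''(\gamma_0)-\chi''(-\gamma_0)]\ne0.$$
The variables $Y_1,Y_2$ are normalized martingale sums over $(\nu,2\nu]$, with a term in $[0,1]$ added to $Y_1$. Their second moments are bounded independently of $b$ and $\nu_0$.

Concavity gives exponential tails in $x$, uniformly in $y$, so the expansion may be integrated over $x$. The posterior density of $y$ on day $2\nu$ is then proportional to
$$\exp\big(-bI_{12}y/I_{11}+\Delta(y)\big),\qquad\sup_y|\Delta(y)|\le C(t_0)(1+|Y_1|+|Y_2|)+o_P(1).$$
Choose $b$ large and then $\nu_0$ large. With conditional probability at least $1/2$, the error $|\hat\theta_{2\nu}-\theta_0|$ exceeds a quarter of the rectangle's width in $\theta$. By the conditional Borel–Cantelli lemma, this happens in infinitely many stages. □

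### Proof for Proposition 4.

All choice probabilities are bounded below, so every count vector has conditional probability at least $\kappa$. Two fixed values $z'\ne z''$ of $z_t$ thus each have conditional probability at least $\kappa$. Whatever $z_{t-1}$ is,
$$\mathbb E\big[\|z_t\pm z_{t-1}\|^2\mid\mathcal F_{t-1}\big]\ge\kappa\|z'-z''\|^2/2.$$
The strong law for bounded martingale differences gives the first claim. Theorem 4 gives the second. □

### Proof for Theorem 5.

The $N$ trajectories are independent and identically distributed. For positive numbers $a_{t,i}$,
$$\mathbb E\prod_{t\le T}\prod_{i=0}^Ma_{t,i}^{O_t(i)}=\Big(\mathbb E\prod_{t\le T}a_{t,X_t^1}\Big)^N.$$
The positive $N$th root is a polynomial whose coefficients are the probabilities of the individual trajectories. This proves part 1.

For part 2, apply Theorem 1 to one commuter, using a prior with $U=\Theta$. The resulting function $\hat\phi_T(X_{1:T}^1)$ converges almost surely to $\phi^1$, whatever the value of $\phi^1$. Its limit has law $G$. By part 1, that law is determined by the law of the counts.

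For part 3, we use a standard finiteness argument. The probability $P_H(\omega)$ of a finite trajectory $\omega$ is a Gaussian integral of a bounded function, so it is real analytic in $H$. The ring of germs of real analytic functions along a compact box is Noetherian (Frisch, 1967, Théorème I.9).

Apply this to the product of the hyperparameter box with itself. Finitely many of the functions $P_H(\omega)-P_{H'}(\omega)$ generate the ideal generated by all of them. Let $T$ be the greatest length among these finitely many trajectories. Equality of the laws through day $T$ then forces equality at every horizon, and parts 1 and 2 give $H=H'$. □

### Proof for Theorem 6.

Take $z'\ne z''$ as in the proof of Proposition 4; their probability bound also holds for heterogeneous commuters. After $l$ days of $z'$ followed by $k$ days of $z''$, a commuter's vector $u$ is within $C(1-\eta_{\min})^l$ of
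$$\bar u_k(\eta,\theta)=\theta\big[z''+(1-\eta)^k(z'-z'')\big].$$
Let $\mathcal D_k$ be the KL divergence between the true and the candidate laws of the counts when every commuter uses $\bar u_k$.

Fix a coordinate in which $z'$ and $z''$ differ. For two distinct pairs $(\eta,\theta)$, the difference of their $\bar u_k$ in this coordinate is a nonzero combination of at most three real exponentials in $k$. It has at most two zeros. Hence some $k\le4N^2$ separates all distinct pairs occurring in the true and candidate populations.

Suppose $\mathcal D_k=0$ for this $k$. The generating polynomial of the counts is $\prod_n\langle p^n,a\rangle$, where $p^n$ is commuter $n$'s choice distribution. By unique factorization, the two populations have the same multiset of vectors $p^n$, and so the same multiset of $(\rho^n,\bar u_k(\eta^n,\theta^n))$. The choice of $k$ gives $D=0$.

By compactness, $\sum_{k\le4N^2}\mathcal D_k$ is therefore bounded away from zero on $\{D\ge\epsilon\}$. Fix $l$ large. Every block of $l$ days of $z'$ followed by $4N^2+1$ days of $z''$ then adds a fixed positive amount to the summed conditional KL divergence, uniformly on that set. Such a block has conditional probability bounded below, so disjoint occurrences have positive lower frequency almost surely.

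We finish as in the proof of Theorem 2 of Wu et al. (2026). The daily log-likelihood ratios are uniformly bounded and Lipschitz on $\Theta_0^N$. The martingale strong law on finite nets gives $\sup_{D\ge\epsilon}\ell_T\le-\kappa T$ for large $T$. The Lipschitz bound gives $\ell_T\ge-\kappa T/2$ on a fixed neighborhood of the truth, which has positive prior mass. The posterior mass of $\{D\ge\epsilon\}$ is thus $O(e^{-\kappa T/2})$. □
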